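# Rate of probability estimation from low-rank level sets: a polynomial-time estimator and a matching low-degree bound

Claude

*Autonomous unpublished manuscript*

The estimators in [1, 2, 3] recover a class probability $p$ from classifiers for its level sets. With low-rank classifiers, their guarantees concern the exact solution of a nonconvex problem. This note asks what rate survives when computation is limited.

We observe $n$ distinct entries of a $d\times d$ matrix of labels. We assume that the classifiers have bounded variation in the level. We also assume that they have *order* $k$, meaning that their margin is below $\tau$ on a fraction $O(\tau^{1/k})$ of the entries. For every real $k>0$ we prove two bounds on the mean squared error.

- A polynomial-time estimator, which needs no tuning, has error $O((d\log d/n)^{1/(2k+2)})$ (Theorem 0.1).
- For each $\delta>0$ there is a constant rank at which polynomials of degree $d^{\Omega(1)}$ in the labels have worst-case error at least $d^{-\delta}(d/n)^{1/(2k+2)}$ (Theorem 0.2).

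Exhaustive search over rank-$r$ classifiers has error $O((rd\log d/n)^{1/2})$ for every $k$ (Theorem 0.3). The exponent $1/(\text{order}+1)$, proposed in [1, Remark 4] as a statistical quantity, thus reappears as a computational barrier in the low-degree sense.

**Setting.** Let $\mu$ be uniform on $\mathcal X=\{e_ie_j^T:i,j\in[d]\}$, where $d\ge 3$. For a matrix $B$, write $B(X)=\langle B,X\rangle$ and $\|B\|_2^2=\int B^2d\mu$. The nuclear and operator norms are $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$, and $\mathbf 1$ is the all-ones matrix.

The target is $p\in[0,1]^{d\times d}$. The predictors $X_1,\dots,X_n$ are drawn uniformly without replacement, with $d\log d\le n\le d^2/2$. Given them, the labels $y_t\sim\text{Bernoulli}(p(X_t))$ are independent. Put
$$\eta=\sqrt{d\log d/n}\le1 .$$

**Estimator.** Let $H=dn$ and $\pi_l=l/H$ for $l=0,\dots,H$. For $t=1,\dots,n$, do the following.

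S.1 For $0\le s,l\le H$, form
$$S_{t,s}=\sum_{u<t}(y_u-\pi_{l_u})\mathbb 1\{l_u\ge s\}X_u,\qquad \hat B_{t,l}=\sum_{s\le l}\sinh(\eta S_{t,s}),$$
where $\sinh$ acts on the singular values.

S.2 For each $X\in\mathcal X$, put $b_l=\hat B_{t,l}(X)$ and define a distribution $\nu_t(X)$ on $\{0,\dots,H\}$.

- If $b_0\le0$, it is the point mass at $0$.
- If all $b_l>0$, it is the point mass at $H$.
- Otherwise let $l$ be the first index with $b_l\le0$. Take the distribution on $\{l-1,l\}$ under which $b$ has mean zero.

Let $h_t(X)$ be the mean of $\pi_l$ under $\nu_t(X)$.

S.3 Draw $l_t$ from $\nu_t(X_t)$, without looking at $y_t$.

The output is $\hat p(X_t)=h_t(X_t)$ at observed entries and $\hat p(X)=n^{-1}\sum_th_t(X)$ elsewhere. The cost is dominated by $n(H+1)$ singular value decompositions, so it is polynomial in $d$.

**Lemma 1.** *For any fixed matrices $A_0,\dots,A_H$, with $A_{-1}=0$,*
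$$\frac1n\sum_{t=1}^n\mathbb E\big[(p(X_t)-\pi_{l_t})A_{l_t}(X_t)\big]\le\frac{8\eta}{d}\sum_{s=0}^H\|A_s-A_{s-1}\|_* .\tag{1}$$
*Moreover,*
$$\mathbb E\|\hat p-p\|_2^2\le\frac1n\sum_{t=1}^n\mathbb E\,(p(X_t)-\pi_{l_t})^2 .\tag{2}$$

*Proof.* Define
$$\mathcal D(S)=\begin{pmatrix}0&S\\S^T&0\end{pmatrix},\qquad Z_t=\sum_{s=0}^H\operatorname{tr}e^{\eta\mathcal D(S_{t,s})}.$$
We have $\operatorname{tr}[e^{\eta\mathcal D(S)}\mathcal D(X)]=2\sinh(\eta S)(X)$ and $\|\mathcal D(X)\|_{\rm op}=1$. Hence $2|\hat B_{t,l}(X)|\le Z_t$.

Use the Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}e^Ae^{A'}$, together with $e^{A'}\preceq I+A'+A'^2$ for $\|A'\|_{\rm op}\le1$. This gives
$$Z_{t+1}\le Z_t+2\eta(y_t-\pi_{l_t})\hat B_{t,l_t}(X_t)+\eta^2\sum_s\operatorname{tr}\big[e^{\eta\mathcal D(S_{t,s})}\mathcal D(X_t)^2\big].$$

In the first two cases of S.2, the middle term is nonpositive. In the third case $b$ has mean zero, so the average of that term over $l_t$ is at most $2\eta b_{l-1}/H\le\eta Z_t/H$.

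For the last term, $\mathcal D(e_ie_j^T)^2=e_ie_i^T\oplus e_je_j^T$. Given the past, each entry is drawn with probability at most $2/d^2$. So the conditional mean of $\mathcal D(X_t)^2$ is at most $2I/d$.

It follows that $\mathbb EZ_{t+1}\le(1+\eta/H+2\eta^2/d)\mathbb EZ_t$. Since $Z_1=2d(H+1)\le d^5$, Jensen's inequality gives
$$\mathbb E\max_s\|S_{n+1,s}\|_{\rm op}\le\frac{\log\mathbb EZ_{n+1}}{\eta}\le\frac{5\log d}\eta+\frac nH+\frac{2\eta n}d\le\frac{8\eta n}d .$$
Summation by parts yields
$$\sum_t(y_t-\pi_{l_t})A_{l_t}(X_t)=\sum_s\langle A_s-A_{s-1},S_{n+1,s}\rangle .$$
Taking expectations replaces $y_t$ by $p(X_t)$. Duality of the nuclear and operator norms then proves (1).

For (2), let $X_{n+1}$ be one further draw without replacement. The function $h_t$ depends only on rounds before $t$. Given those rounds, $X_{n+1}$ and $X_t$ have the same law. By convexity, the expected error of $\hat p$ at a random unobserved entry is therefore at most $n^{-1}\sum_t\mathbb E(h_t(X_t)-p(X_t))^2$. At a random observed entry it equals this quantity. Jensen's inequality under $\nu_t(X_t)$ gives (2). □

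**Remark 1.** Predicting at a zero of the current score is the device of defensive forecasting [4] and online multicalibration [5]. The potential $Z_t$ comes from matrix exponentiated gradient [6]. Here it is applied to the increments of the classifier between levels, so the number of levels enters (1) only through a logarithm.

The next three lemmas prepare the lower bound. Let $\operatorname{sg}(s)=1$ for $s\ge0$ and $-1$ otherwise.

**Lemma 2.** *For each even $M\ge2$ there are a nonzero, odd, continuous, compactly supported $g:\mathbb R\to[-\frac12,\frac12]$, polynomials $R_s$ of degree $M$ for $s\in[-1,1]$, and constants $0<c_1\le1\le C_1$ such that*

1. *the Fourier transform $\hat g$ is integrable, and $|\hat g(\omega)|\le C_1|\omega|^{M-1}$;*
2. *$(g(z)-s)R_s(z)\ge c_1(g(z)-s)^2$ and $\operatorname{sg}(s)R_s(z)\le C_1$ for all $z,s$;*
3. *the coefficients of $R_s$ are polynomials in $s$ on each of $[-1,0)$ and $[0,1]$.*

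*Proof.* For $0\le l<M$, put $z_l=3(l-\frac{M-1}2)$ and $w_l=(-1)^l\binom{M-1}l2^{-M}$. Define
$$g(z)=\sum_lw_l\big(1-(z-z_l)^2\big)_+ .$$
The bumps are disjoint, and $g$ is odd because $w_{M-1-l}=-w_l$. The transform of one bump is bounded and is $O(\omega^{-2})$. Also $|\sum_lw_le^{-i\omega z_l}|=2^{-M}|1-e^{-3i\omega}|^{M-1}$. This proves item 1.

For $s\in[0,1]$, define
$$R_s(z)=-\prod_{l:\,w_l>0}\Big(s-w_l\big(1-(z-z_l)^2\big)\Big).$$
Factor $l$ is at least $w_l$ when $|z-z_l|\ge\frac32$. There are two cases.

- Suppose $|z-z_l|<\frac32$ for some $l$ with $w_l>0$. This $l$ is unique. Its factor equals $s-g(z)$ if $|z-z_l|\le1$, and is at least $s=s-g(z)\ge0$ otherwise.
- Suppose there is no such $l$. Then every factor is bounded below by a positive constant, and $0\le s-g(z)\le2$.

In both cases the first inequality of item 2 holds. The second holds because $R_s\le0$ outside the support of $g$.

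For $s<0$, set $R_s(z)=-R_{-s}(-z)$ and use that $g$ is odd. Item 3 is immediate. □

**Lemma 3.** *Fix $c>0$, an even $M\ge2$, and an integer $m>2M+4M^3/c$. Let $g$ be as in Lemma 2. Let $\zeta$ have a fixed smooth radial density $\psi$ supported in the unit ball of $\mathbb R^m$. Put $\epsilon=d^{-c}$ and $\lambda=\epsilon^{M-2}$. For large $d$ there are unit vectors $a_1,\dots,a_d\in\mathbb R^m$ such that*
$$\Big|\mathbb E\prod_{i\in I}g\Big(\frac{\langle a_i,\zeta\rangle+b_i}\epsilon\Big)\Big|\le\lambda^2\tag{3}$$
*for every $I\subseteq[d]$ with $|I|\ge2$ and all real numbers $b_i$.*

*Proof.* Constants $C$ below do not depend on $d$. Put $J=2M$ and $h=d^{-J/(m-J)}$.

A uniform unit vector lies within $h$ of a given subspace of dimension less than $J$ with probability at most $Ch^{m-J}=Cd^{-J}$. Fewer than $d$ vectors have at most $d^{J-1}$ subsets of size less than $J$. So for large $d$ we can choose the $a_i$ one at a time, each at distance at least $h$ from the span of any $J-1$ or fewer predecessors.

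Let $A$ be a matrix whose columns are $j\le J$ of these vectors. Its singular values are at most $\sqrt J$, and their product is at least $h^J$. Since $J^2/(m-J)<c/M$, for large $d$ we have
$$\sigma_{\min}(A)\ge J^{-J/2}h^J\ge\epsilon^{1/M}.$$

Suppose first that $|I|=j\le J$. By Fourier inversion and Lemma 2, the left side of (3) is at most
$$C\epsilon^{Mj}\int_{\mathbb R^j}\|\omega\|^{(M-1)j}\,|\hat\psi(A\omega)|\,d\omega .$$
Smoothness gives $|\hat\psi(A\omega)|\le C(1+\epsilon^{1/M}\|\omega\|)^{-MJ-1}$. After rescaling $\omega$, the integral is at most $C\epsilon^{-j}$. The resulting bound is $C\epsilon^{(M-1)j}\le C\epsilon^{2M-2}$.

If $|I|>J$, keep $J$ factors and bound the others by $1$. The product vanishes unless $A^T\zeta$ lies in a given cube of side $C\epsilon$. The density of $A^T\zeta$ is at most $C\epsilon^{-J/M}$. The bound is again $C\epsilon^{J-2}=C\epsilon^{2M-2}$.

Finally, $C\epsilon^{2M-2}\le\lambda^2$ for large $d$. □

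For random variables $\theta_x$, write $\theta^T=\prod_{x\in T}\theta_x$. The joint cumulant of $(\theta_x)_{x\in G}$ is
$$\kappa(G)=\sum_{\{T_1,\dots,T_b\}}(-1)^{b-1}(b-1)!\prod_{a=1}^b\mathbb E\theta^{T_a},\tag{4}$$
where the sum is over partitions of $G$. It vanishes if $G$ splits into two nonempty independent families. The absolute coefficients in (4) sum to at most $|G|^{|G|}$. The next lemma is the cumulant bound of Schramm and Wein [7], in the form we need.

**Lemma 4.** *Let $x_0\notin\Omega$, and let $\theta_x\in[-\frac12,\frac12]$ be random for $x\in\Omega\cup\{x_0\}$. Given $\theta$, let $(Y_x)_{x\in\Omega}$ be independent signs with means $\theta_x$. Every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E(f(Y)-\theta_{x_0})^2\ge\mathbb E\theta_{x_0}^2-\sum_{T\subseteq\Omega,\ |T|\le D}4^{|T|}\kappa(T\cup\{x_0\})^2 .$$

*Proof.* Let $Z_x$ be independent uniform signs. With probability $\frac12$ set $Y_x=Z_x$, and otherwise draw a sign of mean $2\theta_x$. This produces the required law.

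Write $f=\sum_{|S|\le D}f_SY^S$ and put $a_T=\sum_{S\supseteq T}f_S\,\mathbb E\theta^{S\setminus T}$. Then
$$\mathbb E[f\mid Z]=\sum_T2^{-|T|}a_TZ^T,\qquad\text{so}\qquad\mathbb Ef^2\ge\sum_T4^{-|T|}a_T^2 .$$
The moment–cumulant identity $\mathbb E[\theta_{x_0}\theta^S]=\sum_{T\subseteq S}\kappa(T\cup\{x_0\})\mathbb E\theta^{S\setminus T}$ gives
$$\mathbb E[f\theta_{x_0}]=\sum_Ta_T\,\kappa(T\cup\{x_0\}).$$
Expand $\mathbb E(f-\theta_{x_0})^2$ and minimize over each $a_T$. □

**Theorem 0.1.** *Let $\mathcal P(r,k,L,V)$ be the set of $p\in[0,1]^{d\times d}$ for which there are matrices $B_\pi$, $\pi\in[0,1]$, with the following properties.*

- *A.1 (Rank) $\operatorname{rank}(B_\pi)\le r$ for all $\pi$.*
- *A.2 (Order $k$) There is a margin function $\gamma:\mathcal X\to(0,\infty)$ such that*
$$(p(X)-\pi)B_\pi(X)\ge\gamma(X)(p(X)-\pi)^2\quad\text{for all }X,\pi,\tag{5}$$
  *and $\mu(\gamma\le\tau)\le L\tau^{1/k}$ for all $\tau>0$.*
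- *A.3 (Variation) $\|B_{s_0}\|_*+\sum_{j\ge1}\|B_{s_j}-B_{s_{j-1}}\|_*\le Vd$ for every finite increasing sequence $(s_j)$ in $[0,1]$.*

*The estimator $\hat p$ uses none of $r,k,L,V$. It satisfies the following bounds.*

*(a) Under (5) and A.3, for every $\tau>0$,*
$$\mathbb E\|\hat p-p\|_2^2\le\mu(\gamma\le\tau)+8V\eta/\tau .\tag{6}$$
*In particular, for $p\in\mathcal P(r,k,L,V)$,*
$$\mathbb E\|\hat p-p\|_2^2\le(L+8V)\Big(\frac{d\log d}n\Big)^{\frac1{2k+2}} .$$

*(b) Under A.1, A.2 and $|B_\pi(X)|\le1$, with no assumption on variation,*
$$\mathbb E\|\hat p-p\|_2^2\le(2L+84)\Big(\frac{rd\log d}n\Big)^{\frac1{4k+4}} .$$

**Remark 2.** Inequality (5) makes $\operatorname{sign}B_\pi$ a Bayes classifier at level $\pi$. It does not require a low-rank matrix to approximate the hinge-risk minimizer, as the first assumption of [1] does. Jumps of $p$ are allowed, and the $B_\pi$ need not share a direction.

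*Proof.* (a) Apply (1) with $A_l=B_{\pi_l}$. By (5) and A.3,
$$\frac1n\sum_t\mathbb E\big[\gamma(X_t)(p(X_t)-\pi_{l_t})^2\big]\le8V\eta .$$
Pointwise, $(p-\pi)^2\le\mathbb 1\{\gamma\le\tau\}+\gamma(p-\pi)^2/\tau$. Each $X_t$ has law $\mu$, so (2) gives (6). Now take $\tau=\eta^{k/(k+1)}$.

(b) Put $w=(r\eta^2)^{1/4}$. We may assume $w\le1$. Let $K=\lceil1/w\rceil$ and $\bar\pi=\lfloor K\pi\rfloor/K$, and take $A_l=B_{\bar\pi_l}$.

Each $B_\pi$ has nuclear norm at most $\sqrt r\,d$. The sum of nuclear norms in (1) is therefore at most $(2K+1)\sqrt r\,d\le5\sqrt r\,d/w$. Also $(p-\pi)B_{\bar\pi}\ge\gamma(p-\bar\pi)^2-w$. Hence
$$\frac1n\sum_t\mathbb E\big[\gamma(X_t)(p(X_t)-\bar\pi_{l_t})^2\big]\le\frac{40\sqrt r\,\eta}{w}+w=41w .$$
Since $(p-\pi)^2\le2(p-\bar\pi)^2+2w^2$, the risk is at most $2L\tau^{1/k}+82w/\tau+2w^2$. Take $\tau=w^{k/(k+1)}$. □

Say that an estimator has *degree at most $D$* if each of its entries is a polynomial of degree at most $D$ in $y_1,\dots,y_n$. The coefficients may depend arbitrarily on $X_1,\dots,X_n$ and on independent randomness.

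**Theorem 0.2.** *For every $k>0$ and $\delta>0$ there are positive constants $r,L,V,b,d_0$ with the following property. If $d\ge d_0$ and $d\log d\le n\le d^2/2$, then every estimator $\check p$ of degree at most $d^b$ satisfies*
$$\sup_{p\in\mathcal P(r,k,L,V)}\mathbb E\|\check p-p\|_2^2\ge d^{-\delta}\Big(\frac dn\Big)^{\frac1{2k+2}} .$$
*The bound remains true if we also require $|B_\pi(X)|\le1$.*

**Remark 3.** A set of mass $\rho$ and margin $\tau$ may have correlation as small as about $\rho\tau$ with its classifier. To match (6), we need a signal that nothing detects much better. We give the two factors separate sources. Hidden blocks supply the mass. Inside them, an oscillation on a slab supplies the small margin and an almost equally small correlation. The slab has width only $d^{-c}$, with $c$ small, so it costs almost no mass.

*Proof.* We may assume $\delta\le\frac14$. Throughout, constants depend only on $k$ and $\delta$, and $d$ is large.

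*Parameters.* Put
$$c=\frac{\delta}{10+4/k},\qquad\epsilon=d^{-c},\qquad\sigma=\sqrt{d/n},\qquad q=n/d^2,\qquad D=\lfloor d^{c/4}\rfloor .$$
Let $M$ be the smallest positive even integer with $\epsilon^{M(k+1)/k-2}\le\sigma$. Since $\sigma\ge d^{-1/2}$, we have $M\le M_0:=4+1/(2c)$. Only finitely many $M$ occur, so the constants of Lemmas 2 and 3 are uniform in $n$.

Fix an integer $m>\max(2M_0+4M_0^3/c,\ 4/k)$. Set
$$Q=\lceil\epsilon^{-M/(km)}\rceil,\qquad\rho=Q^{-m},\qquad\lambda=\epsilon^{M-2}.$$
Then $2^{-m}\epsilon^{M/k}\le\rho\le\epsilon^{M/k}$. Minimality of $M$ gives $\epsilon^{(M-2)(k+1)/k-2}>\sigma$, which also holds for $M=2$. Consequently
$$dq\rho^2\lambda^2\le1,\qquad\rho\ge2^{-m}\epsilon^{2+2/k}\sigma^{1/(k+1)} .\tag{7}$$
In particular, $\rho d\ge d^{1/4}$.

*The prior.* Take $g$ and $R_s$ from Lemma 2, and $\psi$ and $a_i$ from Lemma 3. Independently for all rows $i$ and columns $j$, draw

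- block labels $u_i,u'_j$, uniform on $\{1/Q,2/Q,\dots,1\}^m$;
- vectors $\xi_i,\zeta_j$ with density $\psi$;
- uniform signs $\chi_i,\chi'_j$.

Define
$$F_{ij}=\chi_i\chi'_j\big(\langle a_i,\zeta_j\rangle+\langle\xi_i,a_j\rangle\big),\qquad\theta_{ij}=\epsilon\,\mathbb 1\{u_i=u'_j\}\,g(F_{ij}/\epsilon).$$
Let $\mathcal G$ be the event that no block label is used by more than $2\rho d$ columns. A Chernoff bound gives
$$\mathbb P(\mathcal G^c)\le d\exp(-d^{1/4}/3).\tag{8}$$
Put $\tilde\theta=\theta\mathbb 1_{\mathcal G}$ and $p=(\mathbf 1+\tilde\theta)/2$.

*Membership in the class.* Off $\mathcal G$ we have $p\equiv\frac12$. There we take $B_\pi=\operatorname{sg}(\frac12-\pi)\mathbf 1$ and $\gamma=1$.

On $\mathcal G$, write $s=(2\pi-1)/\epsilon$ and define
$$(B_\pi)_{ij}=\begin{cases}\epsilon^MR_s(F_{ij}/\epsilon)-\operatorname{sg}(s)\|u_i-u'_j\|^2,&|s|\le1,\\-\operatorname{sg}(s),&|s|>1.\end{cases}$$
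The matrix $F$ has rank at most $2m$ and entries in $[-2,2]$. The squared-distance matrix has rank at most $m+2$ and entries in $[0,m]$. Each $B_\pi$ is a linear combination of the latter and the entrywise powers $F^{\circ0},\dots,F^{\circ M}$.

These $M+2$ matrices have bounded rank and bounded entries, hence nuclear norm $O(d)$. By Lemma 2, their coefficients are bounded and have bounded variation in $\pi$. So A.1 and A.3 hold with constant $r$ and $V$.

For A.2, note that $p_{ij}-\pi=\frac\epsilon2\big(\mathbb 1\{u_i=u'_j\}g(F_{ij}/\epsilon)-s\big)$. If $|s|>1$, then (5) holds with any $\gamma\le1$. For $|s|\le1$ there are two cases.

- If $u_i=u'_j$, Lemma 2 gives (5) with $\gamma_{ij}=c_1\epsilon^M$.
- If $u_i\ne u'_j$, then $\|u_i-u'_j\|^2\ge Q^{-2}\ge\frac14\epsilon^{M/2}\ge2C_1\epsilon^M$. Thus $-\operatorname{sg}(s)(B_\pi)_{ij}\ge\frac12\|u_i-u'_j\|^2$, and (5) holds with $\gamma_{ij}=\min(1,\frac12\|u_i-u'_j\|^2)$.

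In both cases $\gamma\ge c_1\epsilon^M$. For $c_1\epsilon^M\le\tau<1$, count the block labels within $\sqrt{2\tau}$ of $u_i$ and use $\mathcal G$. We get
$$\mu(\gamma\le\tau)\le2\rho\,(2Q\sqrt{2\tau}+1)^m\le C(\tau^{m/2}+\rho)\le L\tau^{1/k},$$
because $\rho\le\epsilon^{M/k}$. This proves A.2. Dividing the $B_\pi$ by a constant puts their entries in $[-1,1]$, at the cost of enlarging $L$.

*Moments.* View a set $T$ of entries as a bipartite graph without isolated vertices. Let it have $v(T)$ vertices and $\operatorname{comp}(T)$ components. If some degree is odd, then $\mathbb E\theta^T=0$, because $g$ is odd and the signs $\chi,\chi'$ are uniform.

Suppose all degrees are even. The block labels agree along every edge with probability $\rho^{v(T)-\operatorname{comp}(T)}$, and the signs cancel. By symmetry, assume that at least half of the vertices are columns. Given the $\xi_i$, the columns contribute independent factors. Each column has degree at least two, so Lemma 3 bounds the mean of its factor by $\lambda^2$. Therefore
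$$|\mathbb E\theta^T|\le\epsilon^{|T|}\rho^{v(T)-\operatorname{comp}(T)}\lambda^{v(T)} .\tag{9}$$

*Cumulants.* Let $G$ have $\ell$ edges and $v$ vertices. If $G$ is disconnected, then $\kappa(G)=0$ by independence. If it has a vertex of odd degree, every term of (4) vanishes. Otherwise $v\le\ell$.

For any partition $\{T_a\}$ of such a $G$, we have $\sum_av(T_a)\ge v$. Spanning forests of the parts together connect $G$, so also $\sum_a(v(T_a)-\operatorname{comp}(T_a))\ge v-1$. From (4) and (9),
$$|\kappa(G)|\le\ell^\ell\epsilon^\ell\rho^{v-1}\lambda^v .$$

Fix an entry $x_0$. At most $(2d)^{v-2}\ell^{2\ell}$ graphs with these parameters contain it. Below, $T$ ranges over sets of at most $D$ entries other than $x_0$. Using $q^\ell\le q^v$,
$$\sum_T(4q)^{|T|}\kappa(T\cup\{x_0\})^2\le\frac1{d^2q\rho^2}\sum_{\ell\le D+1}\sum_{v\le\ell}(8\ell^4\epsilon^2)^\ell(dq\rho^2\lambda^2)^v\le\frac1{n\rho^2}.$$
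The last step uses (7) and $8\ell^4\epsilon^2\le128\epsilon$.

Let $\tilde\kappa$ denote the cumulants of $\tilde\theta$. Moments of $\theta$ and $\tilde\theta$ differ by at most $\mathbb P(\mathcal G^c)$. By (4), $|\tilde\kappa(G)-\kappa(G)|\le\ell^{\ell+1}\mathbb P(\mathcal G^c)$. The weighted sum of the squared differences is thus at most $e^{CD\log d}\,\mathbb P(\mathcal G^c)^2$. By (8) and $D\le d^{1/160}$, this is at most $1/n$. Hence
$$\sum_T(4q)^{|T|}\tilde\kappa(T\cup\{x_0\})^2\le\frac4{n\rho^2}.\tag{10}$$

*The risk.* The density of $F_{ij}$ is the self-convolution of a one-dimensional marginal of $\psi$. It does not depend on $i$, $j$ or $d$, and it is continuous and positive at $0$. Hence $\mathbb Eg(F_{ij}/\epsilon)^2\ge c'\epsilon$ for a constant $c'>0$. With (8), this gives $\mathbb E\tilde\theta_{x_0}^2\ge c_2\epsilon^3\rho$ for a constant $c_2>0$.

Let $\Omega$ be the observed set. Then $\mathbb P(x_0\notin\Omega)\ge\frac12$ and $\mathbb P(T\subseteq\Omega)\le q^{|T|}$. Condition on the design and on the estimator's randomness. When $x_0\notin\Omega$, apply Lemma 4 to $\tilde\theta$, with $Y=2y-1$ and $f=2\check p(x_0)-1$. Averaging and using (10),
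$$4\,\mathbb E(\check p(x_0)-p(x_0))^2\ge\frac{c_2}2\epsilon^3\rho-\frac4{n\rho^2}.$$

The second term is negligible. Indeed $n\sigma^3=d\sigma\ge\sqrt d$, so (7) gives
$$n\epsilon^3\rho^3\ge2^{-3m}\epsilon^{9+6/k}\sqrt d\ge2^{-3m}d^{1/8}.$$
By (7) again, $\epsilon^3\rho\ge2^{-m}\epsilon^{5+2/k}\sigma^{1/(k+1)}=2^{-m}d^{-\delta/2}\sigma^{1/(k+1)}$.

Averaging over $x_0$ shows that the risk under the prior is at least $d^{-\delta}\sigma^{1/(k+1)}$. The prior is supported on the class, so the theorem holds with $b=c/4$. □

We now confirm that the barrier is not statistical. The argument is the standard reduction of [8] combined with a counting bound. Bounds of this type under further assumptions are in [3].

**Proposition 1** (Srebro, Alon and Jaakkola [9]). *The family $\mathcal S_r$ of sets $\{X:B(X)>0\}$ with $\operatorname{rank}(B)\le r$ has at most $(Cd)^{2rd}$ members, for an absolute constant $C$.*

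**Theorem 0.3.** *Let $\hat S_\pi$ maximize $\sum_t(y_t-\pi)\mathbb 1\{X_t\in S\}$ over $\mathcal S_r$, with ties broken in a fixed order. Put $\tilde p(X)=\int_0^1\mathbb 1\{X\in\hat S_\pi\}d\pi$. Under A.1 and (5),*
$$\mathbb E\|\tilde p-p\|_2^2\le C\sqrt{rd\log d/n}$$
*for an absolute constant $C$, whatever the distribution of $\gamma$.*

*Proof.* Let $\Delta$ be the largest deviation of $n^{-1}\sum_ty_t\mathbb 1_S(X_t)$ or $n^{-1}\sum_t\mathbb 1_S(X_t)$ from its mean, over $S\in\mathcal S_r$. Hoeffding's inequality also holds without replacement [10], so Proposition 1 gives $\mathbb E\Delta\le C\sqrt{rd\log d/n}$.

Call a pair $(X,\pi)$ wrong if $\mathbb 1\{X\in\hat S_\pi\}\ne\mathbb 1\{p(X)>\pi\}$. Comparing $\hat S_\pi$ with $\{B_\pi>0\}$ gives, for every $\pi$,
$$\int|p-\pi|\,\mathbb 1_{\rm wrong}\,d\mu\le4\Delta .$$
For fixed $X$, the wrong levels have Lebesgue measure at least $|\tilde p(X)-p(X)|$. Hence
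$$\int_0^1|p(X)-\pi|\,\mathbb 1_{\rm wrong}\,d\pi\ge\tfrac14(\tilde p(X)-p(X))^2 .$$
Together these give $\|\tilde p-p\|_2^2\le16\Delta$. □

**Example 1.** Suppose $p$ takes values $c_1<\dots<c_K$. For $j<K$, suppose $\{p>c_j\}=\{B^{(j)}>0\}$, where $B^{(j)}$ has rank at most $r$, no zero entries, and $\|B^{(j)}\|_2\le1$.

Take $B_\pi=B^{(j)}$ on $[c_j,c_{j+1})$, with $\mathbf 1$ below $c_1$ and $-\mathbf 1$ from $c_K$ on. Then (5) and A.3 hold with $\gamma=\min(1,\min_j|B^{(j)}|)$ and $V=2(K+1)\sqrt r$. So $\gamma$ is the usual margin.

**Example 2.** In Example 1, replace the norm bound by a latent model. Rows and columns receive independent log-concave latent vectors. Each $B^{(j)}$ is a polynomial of degree at most $k$ in those vectors, normalized to have second moment one.

The Carbery–Wright inequality [11] gives $\mathbb E\mu(|B^{(j)}|\le\tau)\le Ck\tau^{1/k}$. Also $\mathbb E\|B^{(j)}\|_*\le\sqrt r\,d$. Averaging (6) over the latent vectors gives risk at most
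$$CK(k+\sqrt r)\,(d\log d/n)^{1/(2k+2)} .$$
The exponent does not depend on the latent dimension. In the bounds for singular value thresholding on latent models of finite smoothness [12, 13], the exponent deteriorates with that dimension.

**Example 3.** Let $p=\varphi(B)$, where $B$ has rank $r$ and entries in $[-1,1]$, and $\varphi:[-1,1]\to[0,1]$ is nondecreasing and $\Lambda$-Lipschitz with $\Lambda\ge1$. This is the monotone single-index model of [14].

Take $B_\pi=B-\beta(\pi)\mathbf 1$. Here $\beta(\pi)=\min\varphi^{-1}(\pi)$ on the range of $\varphi$, and $\beta=-2$ below the range and $2$ above it. Then $\gamma=1/\Lambda$ and $V=\sqrt r+6$. Inequality (6) gives risk at most $8\Lambda(\sqrt r+6)\eta$.

**Remark 4.** The conjecture in [1, Remark 4] is that the order to which $p-\pi$ vanishes enters the statistical rate through $1/(\text{order}+1)$. The order in this note belongs instead to the low-rank classifier $B_\pi$. Theorem 0.3 is insensitive to it. Theorems 0.1(a) and 0.2 both raise $\sqrt{d/n}$ to exactly the power $1/(\text{order}+1)$.

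**Remark 5.** The closest earlier algorithm is that of Kalai [15], who learns Lipschitz functions with halfspace level sets in polynomial time. That assumption corresponds to a margin bounded below everywhere.

Hiding a polynomial threshold function behind vanishing moments is the idea of the statistical query lower bounds for Massart noise in [16, 17]. There the dimension grows, whereas here the rank is constant. Hidden blocks underlie the low-degree graphon bounds of [18]. The contribution here is a construction that combines these two mechanisms with only a $d^{-\delta}$ loss, and an estimator that meets its exponent at every order.

**Remark 6.** The results have four limits.

- Theorem 0.2 is unconditional, but it concerns polynomial estimators. These are a standard proxy for efficient computation [7]. It does not rule out every polynomial-time algorithm, and we do not show that $\hat p$ itself has low degree.
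- Its rank depends on $k$ and $\delta$. It excludes a better exponent that holds for all ranks. A particular small rank may allow a faster rate.
- It assumes that no entry is observed twice.
- Without A.3, the exponent $1/(4k+4)$ of Theorem 0.1(b) does not meet the lower bound.
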